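# How Far Covering Bounds for Pattern Classification Can Be Improved Under a Convex Family of Probability Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Vidyasagar gave two bounds on the sample size needed to learn a class of decision rules under a totally bounded family of distributions. The first involves a cover of the family, and the second a single cover of the class that serves every distribution. Converses to both are proved here, for every class and every convex totally bounded family. Let distributions be compared only on the sets where two rules disagree. If an estimator with values in the class reaches accuracy ε from m samples, then for every integer J ≥ 1 the entropy of the family at scale 22Jε is $O(\epsilon^{-2}m\Lambda^{1+1/J})$. Here Λ is logarithmic in m/ε and doubly logarithmic in a total variation covering number of the family. An example shows that the exponent cannot be lowered to 1 + 1/(200J). For estimators that may leave the class, both converses hold with exponent 2, and at fixed accuracy this exponent is exact. Finally, for the family of all measures with density at most b ≥ 2, the sample complexity of every class is determined up to logarithmic factors and a constant change of scale.**

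***Index Terms*—Pattern classification, PAC learning, class of distributions, metric entropy, sample complexity, mutual information, proper learning.**

## I. Introduction

In two-class pattern classification, labeled samples are used to find a decision rule whose probability of error is nearly the smallest available in a given class $\mathcal D$. Prior knowledge about the features is expressed by requiring their distribution to lie in a known family $\mathcal P$. When $\mathcal P$ has one member, the number of samples needed is governed by the metric entropy of $\mathcal D$ [5]. For larger families this is no longer so [9], because not knowing the distribution has a cost of its own. The purpose of this paper is to measure that cost.

Kulkarni and Vidyasagar [14] bounded it from above in two ways when $\mathcal P$ is totally bounded. The first bound adds the entropy of $\mathcal P$ to that of $\mathcal D$. The second uses one cover of $\mathcal D$ that works for all members of $\mathcal P$ at once. They also applied the second to the "commensurate" measures, those with bounded density relative to a nominal measure, and they asked how near a common cover comes to being necessary.

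Later work has shown that converses are hard to obtain for arbitrary families. Hopkins, Kane, Lovett, and Mahajan [13] proved that a class can be learnable even though the distribution cannot be estimated on the sets where its rules disagree. Lechner and Ben-David [15] ruled out a characterization by a scale-free dimension. Blanchard, Shetty, and Rakhlin [6] identified the families under which all VC classes have common covers. To our knowledge, the best lower bound in terms of covering numbers that applies to every class has remained the fixed-distribution bound of [5], which does not register the cost of an unknown distribution.

It is shown here that convexity of $\mathcal P$ is enough for a converse. There are three groups of results.

i) For every class and every convex totally bounded family, both bounds of [14] are nearly optimal, once the family is covered in the pseudometric that the class induces (Theorem 3). Apart from powers of the accuracy, a constant change of scale, and logarithms of the sample size, the gap is a power of the *double* logarithm of the covering number of $\mathcal P$.

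ii) This power is identified. If the estimator may output any rule, it is exactly 2 for both bounds (Theorem 5). If the output must lie in $\mathcal D$, as in [14], and the scale may change by a factor of order $J$, the power for the first bound is $1+\Theta(1/J)$ (Theorem 6). Thus it approaches 1 without reaching it.

iii) For the family of all measures with density at most $b\ge2$, the powers of the accuracy are matched as well, for every class (Theorem 4).

Several of the ideas have precedents. A squared logarithm appears in the real-valued Sauer lemma of Alon *et al.* [2]. Rudelson and Vershynin [17] traded scale for an exponent near 1 by a pigeonhole argument over scales; see [1] for recent progress. Those results concern shattering and the supremum norm. Here the pigeonhole principle is applied to mutual information, as an estimator is run repeatedly on its own outputs. Turning a random approximation into a deterministic one by voting is the method of boosting [10] and of the lower bound for simultaneous messages [4]. Our example of degree two adapts the row-and-column equality test of Ambainis [3].

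## II. Setting and Earlier Bounds

Let $\mathcal D$ be a nonempty class of measurable subsets of $X$, identified with their indicators, and let $\mathcal P$ be a nonempty family of probability measures on $X$. Samples $(x,y)$ are i.i.d., with $x\sim P\in\mathcal P$ and an arbitrary conditional law for $y\in\{0,1\}$. The probability of error of a rule $A$ is $R(A)$, and $R^*=\inf_{D\in\mathcal D}R(D)$.

*Definition 1:* An estimator maps samples to measurable sets. It is *proper* if its values lie in $\mathcal D$. Let $m(\epsilon)$ be the least $m\ge1$ for which some proper estimator $\hat D$ based on $m$ samples satisfies $R(\hat D)\le R^*+\epsilon$ with probability at least $3/4$, for every admissible distribution. Let $m^\circ(\epsilon)\le m(\epsilon)$ be the same quantity without the requirement of properness.

The event that an estimator succeeds is assumed measurable. Two of the theorems need only the following weaker property.

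*Definition 2:* An *$(m,\epsilon)$-estimator* uses $m$ samples and, whenever $P\in\mathcal P$ and $y=D(x)$ with $D\in\mathcal D$, satisfies $P(\hat D\Delta D)\le\epsilon$ with probability at least $1/2$.

Write $d_P(A,B)=P(A\Delta B)$, so that $|R(A)-R(B)|\le d_P(A,B)$. Let $\rho(P,Q)=\sup_A|P(A)-Q(A)|$, and put

$$\bar d(A,B)=\sup_{P\in\mathcal P}d_P(A,B),\qquad \rho_{\mathcal D}(P,Q)=\sup_{A,B\in\mathcal D}|d_P(A,B)-d_Q(A,B)|.$$

The last pseudometric is the one used in [13]. Covering numbers $N(t,\cdot,\cdot)$ refer to closed balls centered in the set being covered. Define

$$\bar N(t)=\sup_{P\in\mathcal P}N(t,\mathcal D,d_P),\qquad N_*(t)=N(t,\mathcal D,\bar d),$$

$$M(t)=N(t,\mathcal P,\rho),\qquad M_{\mathcal D}(t)=N(t,\mathcal P,\rho_{\mathcal D})\le M(t).$$

A set is *$t$-separated* if its distinct points are more than $t$ apart. The $t$-covering number is at most the largest size of a $t$-separated set, and at least the size of any $2t$-separated set.

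For a probability measure $\mu$, let $\mathcal M(b,\mu)$ be the family of probability measures $P\le b\mu$. Entropy $H$, mutual information $I$, and divergence $\mathrm{KL}$ are in nats. The letters $c,C$ denote positive absolute constants, which may change from line to line.

We use the following consequence of Hoeffding's inequality.

*Selection:* Given $K$ rules, minimizing the empirical risk on $\lceil 2s^{-2}\ln(16K)\rceil$ fresh samples yields, with probability at least $7/8$, a rule whose risk is within $s$ of the best of them.

Apply this to the union of $\epsilon/4$-covers of $\mathcal D$, one for each member of an $\epsilon/4$-cover of $(\mathcal P,\rho_{\mathcal D})$. Alternatively, apply it to an $\epsilon/2$-cover of $(\mathcal D,\bar d)$. The results are

$$m(\epsilon)\le C\epsilon^{-2}\,[1+\ln\bar N(\epsilon/4)+\ln M_{\mathcal D}(\epsilon/4)],\tag{1}$$

$$m(\epsilon)\le C\epsilon^{-2}\,[1+\ln N_*(\epsilon/2)].\tag{2}$$

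These are the bounds of [14, Sec. IV and Corollary 1], except that [14] has $M$ in place of $M_{\mathcal D}$. A converse must use $M_{\mathcal D}$, since $M$ can be large when $\mathcal D$ has one element. In the other direction, [5] gives

$$\ln\bar N(2\epsilon)\le C\,m^\circ(\epsilon).\tag{3}$$

The question is whether $\ln M_{\mathcal D}$ and $\ln N_*$ can be bounded in a similar way.

Finally, data processing gives $\mathrm{KL}(\pi\|\nu)\ge\pi(W)\ln(1/\nu(W))-\ln2$ for every event $W$. Hence

$$\pi(W)\ge\tfrac12\quad\Longrightarrow\quad\ln\frac1{\nu(W)}\le2\,\mathrm{KL}(\pi\|\nu)+\ln4.\tag{4}$$

## III. Convex Families of Commensurate Measures

Throughout this section $\mathcal P$ is a convex subset of $\mathcal M(b,\mu)$. In the next two lemmas, $\omega$ is a random variable with finitely many values. Each value carries a measure $P_\omega\in\mathcal P$ and a rule $D_\omega\in\mathcal D$, and $x$ has conditional law $P_\omega$.

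*Lemma 1:* Suppose there is an $(m,\epsilon)$-estimator. Then there is a function $h=h(\omega)$, whose values are outputs of the estimator, such that $d_{P_\omega}(D_\omega,h)\le\epsilon$ and

$$H(h)\le7m\,[1+I(x;\omega)].$$

*Proof:* Let $\bar P=EP_\omega$, and let $\nu$ be the product of $\bar P$ and a fair coin. For each value of $\omega$, let $W_\omega$ be the set of labeled $m$-samples on which the output is within $\epsilon$ of $D_\omega$ under $P_\omega$. The law of $(x,D_\omega(x))$ given $\omega$ has divergence $\mathrm{KL}(P_\omega\|\bar P)+\ln2$ from $\nu$. By (4),

$$E\ln\frac1{\nu^m(W_\omega)}\le2m[I(x;\omega)+\ln2]+\ln4\le3m[1+I(x;\omega)].$$

Draw an infinite i.i.d. sequence from $\nu^m$, and let $n(\omega)$ be the index of its first term in $W_\omega$. Given $\omega$, this index has mean $1/\nu^m(W_\omega)$. By Jensen's inequality, the sequence can be fixed so that $E\ln n(\omega)\le3m[1+I(x;\omega)]$.

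Let $h$ be the output on term $n(\omega)$. Since $\sum_n1/(2n^2)<1$,

$$H(h)\le H(n(\omega))\le E\ln(2n(\omega)^2)\le7m[1+I(x;\omega)].\qquad\square$$

Encoding the index of the first acceptable sample is a device from channel simulation [11]. The bound of Lemma 1 involves the information about $x$ contained in $\omega$. For a proper estimator, it can nearly be replaced by the information contained in $h$ itself.

*Lemma 2:* Let $J\ge1$ be an integer and $\alpha=(1+\ln b)^{1/J}$. Suppose there is an $(m,\epsilon)$-estimator, which is proper if $J\ge2$. Then there is a rule $h=h(\omega)$ such that

$$E\,d_{P_\omega}(D_\omega,h)\le J\epsilon,\qquad H(h)\le7m\alpha\,[1+I(x;h)].$$

*Proof:* Put $h_0=\omega$, and let $h_1$ be given by Lemma 1. For $1\le j<J$, obtain $h_{j+1}$ by applying Lemma 1 to the random variable $h_j$, with target $h_j$ and measure $E[P_\omega\mid h_j]$. The target is in $\mathcal D$ by properness, and the measure is in $\mathcal P$ by convexity.

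As $h_{j+1}$ is a function of $h_j$,

$$E\,d_{P_\omega}(h_j,h_{j+1})=E\,d_{E[P_\omega\mid h_j]}(h_j,h_{j+1})\le\epsilon.$$

Hence $E\,d_{P_\omega}(D_\omega,h_j)\le j\epsilon$ for $1\le j\le J$.

Put $a_j=1+I(x;h_j)$, so that $H(h_j)\le7ma_{j-1}$. We have $a_J\ge1$ and $a_0\le1+E\,\mathrm{KL}(P_\omega\|\mu)\le1+\ln b$. Therefore $a_{j-1}\le\alpha a_j$ for some $j\in\{1,\dots,J\}$. Take $h=h_j$. □

*Theorem 1:* Let $\mathcal P\subseteq\mathcal M(b,\mu)$ be convex, and let $J\ge1$ be an integer. Suppose there is an $(m,\epsilon)$-estimator, which is proper if $J\ge2$. Then every subset $\Omega$ of $\mathcal P$ that is $10J\epsilon$-separated in $\rho_{\mathcal D}$ satisfies

$$\ln|\Omega|\le\frac{8m\,(1+\ln b)^{1+1/J}}{(J\epsilon)^2}.$$

In particular, the same bound holds for $\ln M_{\mathcal D}(10J\epsilon)$.

*Proof:* Put $t=J\epsilon$ and $\kappa=8m\alpha/t^2$. We may take $\Omega$ finite. Let $P_\omega$ be a uniformly chosen member of $\Omega$, and let $x\sim P_\omega$. Since $I(x;\omega)\le\ln b$, it suffices to prove

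$$H(\omega)\le\kappa\,I(x;\omega).\tag{5}$$

We use induction on $|\Omega|$, the case $|\Omega|=1$ being trivial. Let $|\Omega|\ge2$, which forces $t<1/10$, and put $\bar P=EP_\omega$.

Averaging the triangle inequality over pairs of distinct members gives $E\rho_{\mathcal D}(P_\omega,\bar P)>5t$. So there are $A_\omega,B_\omega\in\mathcal D$ and signs $\sigma_\omega$ with

$$E\,\sigma_\omega(P_\omega-\bar P)(A_\omega\Delta B_\omega)\ge5t.\tag{6}$$

Let $Q_\omega=(P_\omega+\bar P)/2\in\mathcal P$ and $x'\sim Q_\omega$. Apply Lemma 2 to $(Q_\omega,A_\omega)$ and to $(Q_\omega,B_\omega)$, obtaining rules $g$ and $h$. Replacing $A_\omega\Delta B_\omega$ by $g\Delta h$ changes the left side of (6) by at most

$$2E\,[d_{Q_\omega}(A_\omega,g)+d_{Q_\omega}(B_\omega,h)]\le4t.$$

Let $V=(g,h,\sigma_\omega)$ and $P_V=E[P_\omega\mid V]$. Since $V$ determines both the sign and the set $g\Delta h$, it follows that $E\rho(P_V,\bar P)\ge t$. Pinsker's and Jensen's inequalities give

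$$I(x;V)=E\,\mathrm{KL}(P_V\|\bar P)\ge2t^2.\tag{7}$$

Given $V$, the law of $x'$ is $(P_V+\bar P)/2$. By convexity of divergence, $I(x';V)\le I(x;V)/2$. This also bounds $I(x';g)$ and $I(x';h)$. Lemma 2 therefore yields

$$H(V)\le H(g)+H(h)+\ln2\le m\alpha\,[15+7I(x;V)]\le\kappa\,I(x;V),$$

where the last step uses (7) and $t<1/10$.

By (7), $V$ is a nonconstant function of $\omega$. Conditionally on $V$, the variable $\omega$ is thus uniform on a smaller separated set. The induction hypothesis gives $H(\omega\mid V)\le\kappa I(x;\omega\mid V)$. Adding this to the preceding inequality and using the chain rule proves (5). □

We turn to the common cover in (2).

*Lemma 3:* Let $\mathcal P\subseteq\mathcal M(b,\mu)$ be convex, $0<\epsilon\le1/14$, and $\lambda=\ln(b/\epsilon)$. Suppose a random rule $G$ satisfies $\Pr\{d_P(G,D)\le\epsilon\}\ge e^{-a}$ for all $P\in\mathcal P$ and $D\in\mathcal D$. Then

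$$\ln N_*(14\epsilon)\le C\lambda(a+\lambda).$$

*Proof:* Let $D_1,\dots,D_K\in\mathcal D$ be $14\epsilon$-separated in $\bar d$, with $K\ge2$. Given any $P_1,\dots,P_K\in\mathcal P$, some list of $L=\lceil e^a\ln2K\rceil$ rules contains, for every $i$, a rule within $\epsilon$ of $D_i$ under $P_i$. Indeed, $L$ independent copies of $G$ fail for a given $i$ with probability at most $1/(2K)$.

Let $\mathcal K$ be the closure in $L^2(\mu)$ of the densities of members of $\mathcal P$. It is convex, and its squared diameter is at most $2b$. For each $i$ we run $n=\lceil8b/\epsilon^2\rceil$ steps of projected gradient ascent [18], with step size $\gamma=\epsilon/2$ and any starting point $p_{i,1}\in\mathcal K$.

At step $s$, choose $P_{i,s}\in\mathcal P$ whose density is within $\epsilon/2$ of $p_{i,s}$ in $L^2(\mu)$. Choose one list of $L$ rules serving all $K$ pairs $(P_{i,s},D_i)$. Let $g_{i,s}$ be the rule serving pair $i$, and let $e_{i,s}$ be the indicator of $g_{i,s}\Delta D_i$. Then $\langle p_{i,s},e_{i,s}\rangle\le3\epsilon/2$. Let $p_{i,s+1}$ be the projection of $p_{i,s}+\gamma e_{i,s}$ onto $\mathcal K$.

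For every $p\in\mathcal K$,

$$\|p_{i,s+1}-p\|^2\le\|p_{i,s}-p\|^2+2\gamma\langle p_{i,s}-p,e_{i,s}\rangle+\gamma^2.$$

Summing over $s$ shows that $\bar e_i=n^{-1}\sum_se_{i,s}$ satisfies

$$\langle p,\bar e_i\rangle\le\frac{3\epsilon}2+\frac\gamma2+\frac b{\gamma n}\le2\epsilon.$$

Hence $P\{\bar e_i>1/3\}\le6\epsilon$ for every $P\in\mathcal P$.

Let $T$ be the least odd integer with $T\ge18\lambda$. Take the majority vote of $T$ rules drawn independently and uniformly from $g_{i,1},\dots,g_{i,n}$. At a point where $\bar e_i\le1/3$, the vote differs from $D_i$ with probability at most $e^{-T/18}\le\epsilon/b$. So some vote errs on a subset of $\{\bar e_i\le1/3\}$ of $\mu$-measure at most $\epsilon/b$. That vote is within $7\epsilon$ of $D_i$ in $\bar d$.

The votes chosen for different $i$ must differ, so $K\le(nL)^T$. Consequently

$$\ln K\le T(a+\ln2n+\ln\ln2K).$$

Since $T\ln\ln2K\le\frac12\ln K+T\ln2T$, we obtain $\ln K\le2T(a+\ln4nT)\le C\lambda(a+\lambda)$. □

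*Theorem 2:* Let $\mathcal P\subseteq\mathcal M(b,\mu)$ be convex and $0<\epsilon\le1/14$. If there is an $(m,\epsilon)$-estimator, proper or not, then

$$\ln N_*(14\epsilon)\le Cm\ln^2(b/\epsilon).$$

*Proof:* Let $\nu$ be the product of $\mu$ and a fair coin, and let $G$ be the output on a sample from $\nu^m$. The law of $(x,D(x))$ has density at most $2b$ with respect to $\nu$. Thus Lemma 3 applies with $e^{-a}=(2b)^{-m}/2$. □

## IV. Convex Totally Bounded Families

Averaging a cover of size $M$ shows that any family is approximately commensurate, with $b=M$. For a convex family, $b$ can be exponentially smaller. The proof starts with a greedy choice of disjoint sets, as in [6].

*Lemma 4:* Let $\mathcal P$ be convex and totally bounded, and let $0<\eta<1$. Put $k=\lfloor8\ln M(\eta/32)\rfloor+1$ and $b=4k^2/\eta$. Then some $\mu\in\mathcal P$ satisfies $P(A)\le b\mu(A)+\eta$ for all $P\in\mathcal P$ and all measurable $A$.

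*Proof:* Suppose not, and fix $P_0\in\mathcal P$. For $j=1,\dots,k$, use the failure of the average of $P_0,\dots,P_{j-1}$ to choose $P_j$ and $A_j$. Then

$$P_j(A_j)>\eta,\qquad P_i(A_j)\le k/b=\eta/(4k)\quad(0\le i<j).$$

The sets $B_j=A_j\setminus\bigcup_{l>j}A_l$ are disjoint, and $P_j(B_j)\ge3\eta/4$.

For $\sigma\in\{0,1\}^k$ let $Q_\sigma=k^{-1}\sum_{i=1}^k[\sigma_iP_i+(1-\sigma_i)P_0]\in\mathcal P$. Then

$$kQ_\sigma(B_j)=\sigma_jP_j(B_j)+\sum_{l>j}\sigma_lP_l(B_j)+e_j(\sigma),\qquad0\le e_j(\sigma)\le\eta/4.$$

Once $\sigma_{j+1},\dots,\sigma_k$ are fixed, the ranges of this quantity for $\sigma_j=0$ and for $\sigma_j=1$ are at least $\eta/2$ apart.

Fix a probability measure $Q$. There is thus a value $s_j=s_j(\sigma_{j+1},\dots,\sigma_k)$ such that $\sigma_j=s_j$ implies $|Q_\sigma(B_j)-Q(B_j)|\ge\eta/(4k)$. For uniform $\sigma$, the events $\{\sigma_j=s_j\}$ are independent and have probability $1/2$. If more than $k/4$ of them occur, then $\rho(Q_\sigma,Q)>\eta/32$.

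By Hoeffding's inequality, each ball of radius $\eta/32$ contains $Q_\sigma$ with probability at most $e^{-k/8}$. Hence $M(\eta/32)\ge e^{k/8}$, contrary to the choice of $k$. □

*Theorem 3:* Let $\mathcal P$ be convex and totally bounded, let $\mathcal D$ be any class, and let $0<\epsilon\le1/30$. Define

$$\Lambda(m)=\ln\frac m\epsilon+\ln\Big(1+\ln M\Big(\frac\epsilon{32m}\Big)\Big).$$

1) If $m=m(\epsilon)$ is finite, then for every integer $J\ge1$,

$$\ln M_{\mathcal D}(22J\epsilon)\le C\epsilon^{-2}\,m\,\Lambda(m)^{1+1/J}.$$

2) If $m=m^\circ(\epsilon)$ is finite, then

$$\ln M_{\mathcal D}(22\epsilon)\le C\epsilon^{-2}\,m\,\Lambda(m)^2,\qquad\ln N_*(29\epsilon)\le C\,m\,\Lambda(m)^2.$$

*Proof:* Take $\eta=\epsilon/m$, and let $b,\mu$ be as in Lemma 4. Then $\ln((b+1)/\epsilon)\le C\Lambda(m)$. Let $\mathcal P'$ consist of the members of $\mathcal M(b+1,\mu)$ that are within $\eta$ in total variation of some member of $\mathcal P$. This family is convex.

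Each $P\in\mathcal P$ is within $\eta$ of a member of $\mathcal P'$. To see this, note that the positive part $(P-b\mu)^+$ has mass $s\le\eta$, and take $P-(P-b\mu)^++s\mu$.

Moving a measure by $\eta$ changes the law of a noiseless sample by at most $m\eta=\epsilon$, and changes distances between rules by at most $\eta\le\epsilon$. The given estimator is therefore an $(m,2\epsilon)$-estimator for $\mathcal P'$.

A $22J\epsilon$-separated subset of $(\mathcal P,\rho_{\mathcal D})$ yields a $20J\epsilon$-separated subset of $\mathcal P'$ of the same size. A common $28\epsilon$-cover of $\mathcal D$ for $\mathcal P'$ is a common $29\epsilon$-cover for $\mathcal P$. Now apply Theorems 1 and 2 to $\mathcal P'$, with $J=1$ for Part 2). □

Together with (3), this gives a converse for every entropy term in (1) and (2). For example, if $\ln M(t)$ grows at most polynomially in $1/t$, then $\Lambda(m)=O(\ln(m/\epsilon))$.

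## V. The Family of All Commensurate Measures

For $\mathcal P=\mathcal M(b,\mu)$, learnability is equivalent to learnability under $\mu$ [14, Theorem 9]. In this case $\bar d=\min\{1,b\,d_\mu\}$, as is seen by placing as much mass as allowed on $A\Delta B$. Thus

$$N_*(t)=N(t/b,\mathcal D,d_\mu)\qquad(t<1).$$

The next theorem expresses the sample complexity as the sum of two terms. The first is present even if the distribution is known. The second accounts for not knowing it.

*Theorem 4:* Let $\mathcal P=\mathcal M(b,\mu)$ with $b\ge2$, let $\mathcal D$ be totally bounded in $d_\mu$, and let $0<\epsilon<1/28$. Put $\Psi(\epsilon)=\sup_{t\ge\epsilon}t\ln\bar N(t)$. Then

$$m^\circ(\epsilon)\ge c\left[\frac{\Psi(4\epsilon)}{\epsilon^2}+\frac{\ln N_*(28\epsilon)}{\epsilon\ln^2(b/\epsilon)}\right],$$

$$m(\epsilon)\le1+C\left[\frac{\Psi(\epsilon/2)\ln^2(1/\epsilon)}{\epsilon^2}+\frac{\ln N_*(\epsilon/2)}\epsilon\right].$$

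The upper bound is attained by minimizing empirical risk over a smallest common $\epsilon/2$-cover, which is the estimator of [14, Corollary 1].

*Proof:* The upper bound and the first term of the lower bound follow from standard methods and are proved in the Appendix. We prove the second term here.

Put $m=m^\circ(\epsilon)$, $\tau=28\epsilon$, and $b'=b/(2\tau)\ge1$. Let $\nu$ be the product of $\mu$ and a fair coin. For $Q\in\mathcal M(b',\mu)$ and $D\in\mathcal D$, define a law $\pi_{Q,D}$ as follows. With probability $1-\tau$, draw $(x,y)$ from $\nu$. Otherwise draw $x\sim Q$ and set $y=D(x)$.

The marginal of $x$ is at most $(1+b/2)\mu\le b\mu$, so this law is admissible. The excess risk of a rule $A$ is $\tau d_Q(A,D)$, so success means $d_Q(\hat D,D)\le1/28$. By convexity of divergence, $\mathrm{KL}(\pi_{Q,D}\|\nu)\le\tau\ln(2b')$.

By (4), the output on a sample from $\nu^m$ satisfies the hypothesis of Lemma 3 for the family $\mathcal M(b',\mu)$, with accuracy $1/28$ and $a=2m\tau\ln(b/\tau)+\ln4$. A common cover of radius $1/2$ for that family is a $d_\mu$-cover of radius $1/(2b')=\tau/b$. Hence

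$$\ln N_*(\tau)\le C(1+m\tau)\ln^2(b/\epsilon).$$

It remains to show that $m\tau\ge1/2$ when $N_*(\tau)\ge2$. In that case there are $A,B\in\mathcal D$ and $Q\in\mathcal M(b',\mu)$ with $d_Q(A,B)>1/2$. The success events for $\pi_{Q,A}$ and $\pi_{Q,B}$ are disjoint. Therefore $1/2\le\rho(\pi_{Q,A}^m,\pi_{Q,B}^m)\le m\tau$. □

## VI. Examples

We first show that the exponents in Theorems 1–3 are forced. One construction serves for both kinds of estimator. In each case the estimator forms a short list from unlabeled points and then selects from it, as in [12].

Fix $0<\beta<1/3$, a prime $q\ge(e/\beta)^2$, and integers $k\ge2$ and $r\ge2$. Put $\ell=\lceil2k/\beta\rceil$ and $[\ell]=\{1,\dots,\ell\}$. Choose $u_1,\dots,u_\ell\in\mathbb F_q^k$ so that every proper subspace contains $u_i$ for at most $\beta\ell$ indices $i$.

Independent uniform vectors have this property with positive probability. With $s=\lceil\beta\ell\rceil\ge2k$, a given hyperplane contains $s$ or more of them with probability at most

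$$\binom\ell sq^{-s}\le\Big(\frac e{\beta q}\Big)^s\le q^{-k},$$

and there are fewer than $q^k$ hyperplanes.

Let $F_j$ be the space of symmetric $j$-linear forms on $\mathbb F_q^k$, with $F_0=\mathbb F_q$. Its dimension is $n_j=\binom{k+j-1}j$. For a form $\phi$ and a word $w$ over $[\ell]$, let $\phi[w]$ be the form obtained by substituting the vectors $u_i$ named by $w$. By symmetry, the order of substitution is immaterial. If $\phi\ne0$ has degree at least one, then $\{u:\phi(u,\cdot,\dots,\cdot)=0\}$ is a proper subspace. Thus

$$\phi[i]=0\text{ for at most }\beta\ell\text{ indices }i.\tag{8}$$

Let $Y=[\ell]\times F_{r-1}$. For a word $w$ of length $j\le r-1$ and $\phi\in F_{r-j}$, define

$$S(w,\phi)=\{(i,\chi)\in Y:\chi[w]=\phi[i]\}.$$

For the empty word and $\theta\in F_r$, this is the set $A_\theta=\{(i,\theta[i]):i\in[\ell]\}$. Let $U_\theta$ be the uniform measure on $A_\theta$. Its density with respect to the uniform measure on $Y$ is at most $b=q^{n_{r-1}}$.

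*Lemma 5:*

1) $U_\theta(S(w,\phi))$ equals 1 if $\theta[w]=\phi$, and is at most $\beta$ otherwise.

2) Let $w$ have length at most $r-2$. Then $S(wi,\phi[i])\supseteq S(w,\phi)$ for every $i$. Each point outside $S(w,\phi)$ lies in $S(wi,\phi[i])$ for at most $\beta\ell$ indices $i$.

*Proof:* The point $(i,\theta[i])$ lies in $S(w,\phi)$ exactly when $(\theta[w]-\phi)[i]=0$. The point $(i',\chi)$ lies in $S(wi,\phi[i])$ exactly when $(\chi[w]-\phi[i'])[i]=0$. Apply (8). □

For $\theta\ne\theta'$, Part 1) gives $U_\theta(A_\theta)=1$ and $U_\theta(A_{\theta'})\le\beta$. Suppose $\mathcal D$ contains $\emptyset$ and every $A_\theta$, and $\mathcal P$ contains every $U_\theta$. Then the measures $U_\theta$ are $2/3$-separated in $\rho_{\mathcal D}$, and the rules $A_\theta$ are $2/3$-separated in $\bar d$. Hence

$$\min\{\ln M_{\mathcal D}(1/3),\ \ln N_*(1/3)\}\ge n_r\ln q.\tag{9}$$

*Theorem 5:* For each $0<\epsilon\le1/30$ there are arbitrarily large $b$, each with a finite set $X$, a measure $\mu$, and a class $\mathcal D$, such that for $\mathcal P=\mathcal M(b,\mu)$,

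$$m^\circ(\epsilon)\le C\epsilon^{-2}\ln(1/\epsilon),\qquad\min\{\ln M_{\mathcal D}(1/3),\ln N_*(1/3)\}\ge\frac{c\ln^2b}{\ln(1/\epsilon)}.$$

*Proof:* Take $r=2$, $\beta=(\epsilon/32)^2$, and the least admissible prime $q$, so that $\ln q\le C\ln(1/\epsilon)$. Let $\mu$ be uniform on $X=Y$, and let $\mathcal D=\{\emptyset\}\cup\{A_\theta:\theta\in F_2\}$. Here $b=q^k$ and $n_2\ge k^2/2$, so (9) gives the second assertion.

Observe $n=\lceil32/\epsilon\rceil$ points. Form the list consisting of $\emptyset$ and of $S(i,\chi)$ for each observed point $(i,\chi)$. We claim that the expected $d_P$-distance from any fixed $A_\theta$ to this list is at most $\sqrt\beta+1/n\le\epsilon/16$.

Let $a=P(A_\theta)$. If $a\le\sqrt\beta$, the empty set suffices, so suppose $a>\sqrt\beta$. The event that no observed point lies in $A_\theta$ contributes at most $a(1-a)^n\le1/n$.

On the complementary event, let $(i,\theta[i])$ be the first such point. Every point of $X$ has $P$-measure at most $b/|X|=1/\ell$, so each value of $i$ has conditional probability at most $1/(a\ell)$. By Lemma 5, $S(i,\theta[i])$ contains $A_\theta$, and it contains any given outside point with probability at most $\beta/a\le\sqrt\beta$. This proves the claim.

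By Markov's inequality, with probability at least $7/8$ the list contains a rule within $\epsilon/2$ of a fixed risk minimizer in $\mathcal D$. Selection with $s=\epsilon/2$ completes the estimator. □

Thus, at any sufficiently small fixed accuracy, the squared logarithms for unrestricted estimators cannot be replaced by anything of smaller order. This applies to Theorem 1 with $J=1$, to Theorem 2, to Part 2) of Theorem 3, and to the lower bound of Theorem 4. For Theorem 3, note that $M(t)\le(3/t)^{|X|}$ gives $\Lambda=O(\ln b)$ as $k\to\infty$. A larger constant change of scale does not help, because $\epsilon$ is arbitrary.

The estimator just described is not proper. To obtain a proper one, its outputs must be added to the class, and then these must be learned in turn. Forms of degree $r$ allow this to be repeated through $r$ levels, while the rules are shrunk gradually to the empty set.

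*Theorem 6:* For each integer $r\ge4$ there are arbitrarily large $b$, each with a finite set $X$, a class $\mathcal D$, and a closed convex family $\mathcal P\subseteq\mathcal M(b,\mu)$, such that

$$m(3/r)\le C_r\ln\ln b,\qquad\min\{\ln M_{\mathcal D}(1/3),\ln N_*(1/3)\}\ge c_r(\ln b)^{1+1/(r-1)}.$$

The positive constants $c_r,C_r$ depend only on $r$.

*Proof:* Take $\beta=1/(16r)$ and the least admissible prime $q$. Let $\mu$ be uniform on $X=Y\times[r]$. Let $P_\theta$ be the product of $U_\theta$ and the uniform measure on $[r]$, and let $\mathcal P$ be the convex hull of the $P_\theta$. The class $\mathcal D$ consists of $\emptyset$ and the rules

$$D(w,\phi)=S(w,\phi)\times\{j+1,\dots,r\},$$

where $0\le j\le r-1$, $w\in[\ell]^j$, and $\phi\in F_{r-j}$.

The rules with $j=0$ are the sets $A_\theta\times[r]$, so (9) still holds. Moreover $n_r\ge n_{r-1}k/r$ and $n_{r-1}\le k^{r-1}$. Since $\ln b=n_{r-1}\ln q$, the second assertion follows.

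Observe $n=16r$ points. Form the list consisting of $\emptyset$ and of $D(wi,\chi[w])$, for each observed point $(i,\chi,z)$ and each word $w$ of length at most $r-2$. This list lies in $\mathcal D$ and has at most $1+n\ell^{r-1}$ members.

Fix $P=\sum_\theta\lambda_\theta P_\theta$ and a rule $D(w,\phi)$. If $w$ has length $r-1$, the rule is within $1/r$ of $\emptyset$, so assume $w$ is shorter. Regard each observed point as generated by drawing $\theta\sim\lambda$, and then $i$ and $z$ independently and uniformly. Call the point a *hit* if $\theta[w]=\phi$, and let $a$ be the probability of a hit.

Suppose a hit occurs, and consider the first one. Its index $i$ is uniform, and it places $D(wi,\phi[i])$ on the list. This rule differs from $D(w,\phi)$ only on one layer $Y\times\{j+1\}$, which has measure $1/r$, and over $S(wi,\phi[i])\setminus S(w,\phi)$. By Part 2) of Lemma 5, the latter part has expected measure at most $\beta$.

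If no hit occurs, use $\emptyset$. By Part 1), it is within $a+\beta$ of $D(w,\phi)$.

The distance from $D(w,\phi)$ to the list is therefore at most $1/r+\xi$, where $\xi\ge0$ and

$$E\xi\le\beta+a(1-a)^n\le\beta+1/n=1/(8r).$$

With probability at least $7/8$, the list thus contains a rule within $2/r$ of a fixed risk minimizer. Selection with $s=1/r$ gives $m(3/r)\le Cr^3\ln\ell$. Since $k\le\ln b$, this is at most $C_r\ln\ln b$. □

Now take $r=200J$ and $\epsilon=3/r$, so that $22J\epsilon\le1/3$. Again $\Lambda=O(\ln b)$, while

$$\frac{\ln M_{\mathcal D}(22J\epsilon)}{m(\epsilon)\,(\ln b)^{1+1/r}}\longrightarrow\infty.$$

Hence the exponent $1+1/J$ in Theorems 1 and 3 cannot be replaced by $1+1/(200J)$, even with a constant that depends arbitrarily on $J$ and $\epsilon$.

Two simpler examples show what the theorems add to (3), and why convexity is assumed.

*Example 1:* Fix $\epsilon\le1/42$ and a prime $q>5/\epsilon^2$. Let $\mu$ be uniform on $\mathbb F_q^k\times\mathbb F_q$, and let $\mathcal P=\mathcal M(q,\mu)$. Let $\mathcal D$ consist of $\emptyset$ and the graphs of linear functions.

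Under any $P\in\mathcal P$, two graphs overlap in measure at most $1/q$. By inclusion–exclusion, fewer than $\lceil2/\epsilon\rceil$ graphs have measure above $\epsilon$. So $\bar N(\epsilon)\le\lceil2/\epsilon\rceil$, and the lower bound (3) stays bounded as $k\to\infty$. On the other hand, the uniform measures on the graphs show that $N_*(1/3)\ge q^k$. Theorem 2 gives a lower bound linear in $k$, which matches (2) for fixed $\epsilon$ and $q$.

*Example 2:* Let $\mathcal P$ be the point masses on an $n$-point set, and let $\mathcal D$ contain all subsets. Selecting between $\emptyset$ and $X$ gives $m(\epsilon)\le C\epsilon^{-2}$. At fixed $\epsilon$ we have $\Lambda=O(\ln\ln n)$, while $\ln M_{\mathcal D}(1/3)=\ln n$ and $\ln N_*(1/3)=n\ln2$. All the conclusions of Theorem 3 therefore fail without convexity.

## VII. Conclusions

Under a convex totally bounded family, the covering bounds (1) and (2) are nearly optimal for every class of decision rules. Apart from powers of the accuracy and a constant change of scale, the possible saving is a power of $\Lambda$. For unrestricted estimators the largest possible saving has exponent exactly 2. For proper estimators and the bound (1), the exponent is $1+\Theta(1/J)$ when the scale changes by a factor of order $J$. For the full commensurate family with $b\ge2$, minimizing empirical risk over a common cover is optimal up to logarithmic factors and a constant change of scale.

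Two questions are not settled here. One is the best constant in the exponent $1+\Theta(1/J)$. The other is the exponent for proper estimators and the common cover in (2). Theorems 3 and 6 place it strictly above 1 and at most 2, for every sufficiently large fixed change of scale. One approach would be to compare $N_*$ with $\bar N$ and $M_{\mathcal D}$ directly. That comparison resembles the duality problem for metric entropy, whose dimension-free form has recently been reported to be false [16].

## Appendix: The Remaining Parts of Theorem 4

*The first term of the lower bound.* Put $m=m^\circ(\epsilon)$, and fix $P\in\mathcal P$ and $s\ge4\epsilon$. Let $D_1,\dots,D_K\in\mathcal D$, with $K\ge2$, be $s$-separated in $d_P$ and of diameter at most $4s$. Put $\gamma=2\epsilon/s\le1/2$. Under $\pi_i$, let $x\sim P$, and let $y=D_i(x)$ with probability $(1+\gamma)/2$.

Success under $\pi_i$ means $d_P(\hat D,D_i)\le s/2$, so the success events $W_i$ are disjoint. Some $i\ge2$ therefore has $\pi_1^m(W_i)\le1/(4(K-1))\le1/(2K)$, whereas $\pi_i^m(W_i)\ge3/4$. Also

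$$\mathrm{KL}(\pi_i\|\pi_1)\le4s\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{64\epsilon^2}s.$$

Data processing gives

$$\frac{64m\epsilon^2}s\ge\frac34\ln\frac{3K}2-\frac14\ln4\ge\frac12\ln K.$$

Each ball of radius $2s$ in $\mathcal D$ is thus covered by at most $\exp(128m\epsilon^2/s)$ balls of radius $s$. Applying this with $s=t,2t,4t,\dots$ gives $t\ln N(t,\mathcal D,d_P)\le256m\epsilon^2$ for every $t\ge4\epsilon$. Hence $\Psi(4\epsilon)\le256m\epsilon^2$.

*The upper bound.* Let $\mathcal C$ be a smallest $\epsilon/2$-cover of $(\mathcal D,\bar d)$. We may assume $|\mathcal C|\ge2$. Fix an admissible distribution with marginal $P$, and write $\Psi=\Psi(\epsilon/2)$. Let $Z(A)$ be the risk of $A$ minus its empirical risk on $n$ samples.

Consider any $K$ pairs $(A,B)$ with $d_P(A,B)\le s$. The difference of their losses is bounded by 1 and has variance at most $s$. Bernstein's maximal inequality [7, Ch. 2] gives

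$$E\max|Z(A)-Z(B)|\le C\left[\sqrt{\frac{s\ln2K}n}+\frac{\ln2K}n\right].\tag{10}$$

We apply this along a chain, as in [8]. Let $t_j=2^{-j}$, and choose $j_1$ with $\epsilon/2<t_{j_1}\le\epsilon$. For $0\le j\le j_1$, let $\mathcal C_j$ be a smallest $t_j$-cover of $(\mathcal D,d_P)$, and let $f_j(D)$ be a nearest member of it to $D$. Let $j_0$ be the largest $j\le j_1$ with $|\mathcal C_j|=1$, and let $D_0$ be the member of $\mathcal C_{j_0}$.

For $j_0<j\le j_1$ there are at most $|\mathcal C_j|^2$ pairs $(f_j(D),f_{j-1}(D))$. Each has distance at most $3t_j$, and $\ln(2|\mathcal C_j|^2)\le3\Psi/t_j$. There are also $|\mathcal C|$ pairs $(D,f_{j_1}(D))$ with $D\in\mathcal C$, each of distance at most $\epsilon$. Summing (10) gives

$$E\max_{D\in\mathcal C}|Z(D)-Z(D_0)|\le C\left[\ln\frac1\epsilon\sqrt{\frac\Psi n}+\frac\Psi{\epsilon n}+\sqrt{\frac{\epsilon\ln|\mathcal C|}n}+\frac{\ln|\mathcal C|}n\right].$$

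For $n$ of the size stated in Theorem 4, the right side is at most $\epsilon/16$. The maximum is then at most $\epsilon/4$ with probability at least $3/4$. On that event, the empirical minimizer has risk within $\epsilon/2$ of the best in $\mathcal C$, and hence within $\epsilon$ of $R^*$. □
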